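# Recurrent Networks Provably Contain Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong lottery ticket hypothesis states that a large random network can be turned into a given smaller network by pruning alone. We prove it for recurrent networks with the usual $N(0,1/m)$ recurrent weights, with an error bound that holds on input sequences of every length. A stable ReLU network with $n$ neurons, inputs and outputs, and weights of size $O(n^{-1/2})$, is approximated within $\epsilon$ by pruning a random network of width $O(n\log(n/\epsilon))$, with one step of delay. For polynomially small $\epsilon$ this width is optimal, and logarithmic width is impossible without the delay. For linear networks with $d$ inputs and outputs, width $O(d\log(d/\epsilon))$ suffices for all systems with a given decay rate, whatever their order. Fully trained networks need the same width for this class, up to a constant factor. Finally, polylogarithmic width still suffices in the linear case when only whole neurons may be removed.

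## I. Introduction

Recurrent neural networks (RNNs), including the linear recurrences in state-space models, process sequences of any length with one set of weights. Like feedforward networks, they contain sparse subnetworks that can be trained to high accuracy [1], [2]. For feedforward networks much more is true: a random network contains subnetworks that are accurate with no training at all [3]. This *strong lottery ticket hypothesis* has been proved for dense, convolutional, equivariant and attention architectures [4]–[10]. In this paper we study it for RNNs.

Suppose we are given a target network with $n$ neurons,
$$z_t=\phi(W_*z_{t-1}+U_*x_t),\qquad y_t=V_*z_t,\qquad z_0=0, \tag{1}$$
and a random network with $m$ neurons,
$$h_t=\phi(Wh_{t-1}+Ux_t),\qquad \hat y_t=Vh_t,\qquad h_0=0. \tag{2}$$
We may set weights of (2) to zero, but we may not change them otherwise. We ask:

- *Can the pruned network follow the target forever, and how large must $m$ be?*
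- *Is it enough to remove whole neurons?*

The feedforward theory does not answer these questions. Applied to an unrolled RNN, it requires fresh weights and a new mask at every time step, and its width grows with the sequence length. In (2) a single mask is used at all times, and any instability that it creates is amplified without limit. The scale of the weights also matters. A feedforward ReLU network can be rescaled at its output, whereas rescaling $W$ changes the dynamics. Removing neurons is harder still, because the surviving neurons remain fully connected by random weights.

We answer both questions, the second for linear networks. **None of our bounds depends on the sequence length, and for weight pruning we prove matching lower bounds.**

## II. Problem Formulation

Inputs and outputs lie in $\mathbb R^d$. The activation $\phi$ is either the ReLU or the identity. The weights of (2) are independent, with
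$$W_{ab}\sim N(0,1/m),\qquad U_{aj}\sim N(0,1),\qquad V_{ia}\sim N(0,1/m).$$
This is the variance-preserving scaling for inputs of unit norm.

*Weight pruning* replaces any chosen entries of $W,U,V$ by zero. *Neuron pruning* chooses $T\subseteq[m]$ and keeps the principal submatrix $W_T$, the rows $U_T$ and the columns $V_T$.

A network *$\epsilon$-approximates the target with delay $\tau\in\{0,1\}$* if
$$|\hat y_{t+\tau}-y_t|\le\epsilon\quad\text{for all }t\ge1\text{ and all inputs with }\sup_t|x_t|\le1.$$
In both cases the network reads one input and emits one output per step.

## III. Our Result

**Theorem 1 (Informal).** *Fix the stability parameters of the target and let $N=n+d$. With high probability:*

1. *A stable ReLU target with weights $O(N^{-1/2})$ is approximated by weight pruning at width $O(N\log(N/\epsilon))$. For weights $O(1)$, width $O(N^2+N\log(N/\epsilon))$ suffices.*
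2. *All stable linear targets, of every order, are approximated by weight pruning of one network of width $O(d\log(d/\epsilon))$.*
3. *All stable linear targets are approximated by neuron pruning of one network of width $\mathrm{poly}(d,\log(1/\epsilon))$.*

*The delay is one in the first two statements and zero in the third.*

### A. Comparison with Previous Results

The closest result for RNNs that we know is due to Williams et al. [11], who switch units of a random RNN on and off through their biases. They approximate trajectories on a finite time interval by finding an entrywise copy of a suitable network among the random units. This does not give a polynomial width. To our knowledge, Theorem 1 gives the first strong lottery ticket guarantees for (2) with polynomial width on an unbounded horizon.

For feedforward networks of constant depth, pruning needs a logarithmic factor more parameters than training [5]. Statement 2 shows that, in the worst case over stable linear systems, recurrent networks pay no such factor. This is possible because a linear RNN has $m^2$ weights but only $O(md)$ input–output degrees of freedom.

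For shallow ReLU networks there is an exponential gap between neuron pruning and weight pruning [12]. For linear RNNs, our bounds show that a gap exists but is only polynomial.

### B. Our Techniques

For ReLU targets we represent each neuron by a group of copies and realize each weight as a subset sum, following Burkholz [7] and Pensia et al. [5]. The new difficulty is that the copies can drift apart. We choose the masks so that all differences between copies contract.

For linear targets we leave most of $W$ unpruned. The Krylov vectors $W^kU$ are nearly orthogonal, so each lag of the impulse response can be set separately. Wang et al. [13] used this fact to analyze gradient descent on linear RNNs, building on [14], [15]. We use their Gram–Schmidt conditioning and their way of bounding all powers of $W$ from one finite power. Their orthogonality estimates need a width that is a high power of the number of lags. Lemma 8 gives a weighted estimate for a number of lags proportional to $m/d$, which the optimal width requires.

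For neuron pruning, the impulse response is a polynomial of high degree in the mask. We first use rejection sampling on neurons to move it near the target. A second moment argument over nearly disjoint sets of neurons then gives exponential accuracy.

**Notation.** We write $|\cdot|$, $|\cdot|_1$, $|\cdot|_F$ and $\|\cdot\|$ for the Euclidean, $\ell_1$, Frobenius and operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line.

## IV. Related Works

**Strong Lottery Tickets.** Malach et al. [4] proved the hypothesis with polynomial over-parameterization, and [5], [6] reduced this to a logarithmic factor. Burkholz [7] showed that one extra layer suffices. Our delay of one step plays the role of that layer. Other feedforward architectures are treated in [8]–[10].

**Neuron Pruning.** For shallow networks, neuron pruning is essentially no stronger than random features [4]. Da Cunha, d'Amore and Natale [16] obtained structured tickets in convolutional networks through multidimensional subset sums; see also [17]. Our second moment computation is modeled on those for subset sums, but the contributions of our neurons are not additive.

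**Random Recurrent Networks.** Fitting a readout to a fixed random recurrence is the echo state approach [18]. Training of wide RNNs is analyzed in [13]–[15], and contractive RNNs are studied in [19]. All of these allow real-valued changes to the weights.

## V. Problem Setup and Main Results

Throughout, $\epsilon,\delta\in(0,1/2]$. We call the ReLU target (1) *$(\kappa,\rho)$-stable*, where $\kappa\ge1$ and $\rho<1$, if:

- $\|U_*\|,\|V_*\|\le1$, and
- every composition of $k$ maps $z\mapsto\phi(W_*z+U_*x)$, with arbitrary inputs $|x|\le1$, is $\kappa\rho^k$-Lipschitz.

The second condition holds with $\kappa=1$ if $\|W_*\|\le\rho$.

**Theorem 2.** *Let the target be a $(\kappa,\rho)$-stable ReLU network whose weights are at most $\mu/\sqrt N$ in absolute value, where $N=n+d$. Suppose*
$$m\ge CN\Big(\mu^2+\log\frac{N\kappa}{(1-\rho)\epsilon\delta}\Big).$$
*With probability at least $1-\delta$, some weight pruning of the random ReLU network $\epsilon$-approximates the target with delay one.*

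For linear targets let $\rho\in[1/2,1)$ and $\Delta=1-\rho$. Let $\mathcal H_\rho$ be the class of all systems
$$y_t=\sum_{k=0}^{t-1}H_kx_{t-k},\qquad \|H_k\|\le\rho^k.$$
It contains every linear target (1) with $\|V_*W_*^kU_*\|\le\rho^k$, whatever its order.

**Theorem 3.** *Suppose $m\ge Cd\Delta^{-3}\log\frac{d}{\Delta\epsilon\delta}$. With probability at least $1-\delta$, every system in $\mathcal H_\rho$ is $\epsilon$-approximated with delay one by some weight pruning of the random linear network. If also $m\ge Cd^2\Delta^{-2}$, the same holds with delay zero.*

**Theorem 4.** *Suppose $m\ge\big(d\Delta^{-1}\log\frac2{\epsilon\delta}\big)^C$. With probability at least $1-\delta$, every system in $\mathcal H_\rho$ is $\epsilon$-approximated with delay zero by some neuron pruning of the random linear network.*

**Theorem 5 (Lower bounds).**

*(a) Let $d=n\ge2$, $\epsilon\le n^{-C}$ and $m\le cn\log(1/\epsilon)$. There is a stable ReLU target with $\mu=2$ that can be $\epsilon$-approximated with delay one by weight pruning with probability at most $\epsilon^{1/4}$. With delay zero, the same holds for every $m\le\epsilon^{-1/8}$.*

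*(b) Let $\epsilon\le c\Delta^2$. There is a system in $\mathcal H_\rho$ such that every linear RNN that $\epsilon$-approximates it, with arbitrary real weights and either delay, has width $m\ge cd\Delta^{-1}\log(1/\epsilon)$.*

*(c) Let $\epsilon\le c\Delta^2$. If the neuron prunings of one linear RNN $\epsilon$-approximate all of $\mathcal H_\rho$ with a given delay, then $m\ge cd^2\Delta^{-1}\log^2(1/\epsilon)$.*

**Remark.** For fixed $\mu\ge2$, $\kappa,\rho,\delta$ and polynomially small $\epsilon$, the optimal width is therefore $\Theta(n\log(1/\epsilon))$ in Theorem 2 with $d=n$. In Theorem 3 with delay one it is $\Theta(d\log(1/\epsilon))$.

## VI. Preliminary Properties

The lemmas of this section are proved in the Appendix.

### A. Properties of Subset Sums

**Lemma 6.** *Let $G,G'$ be independent standard normal variables. Let $X_1,\dots,X_g$, with $g\ge C$, be i.i.d. copies of one of $G$, $GG'$ or $G\max(G',0)$. With probability at least $1-e^{-cg}$, every number in $[-cg,cg]$ is within $e^{-cg}$ of the sum of a subset of those $X_i$ with $0<|X_i|\le1$.*

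### B. Properties of Random Matrices

A *standard Gaussian* matrix has i.i.d. $N(0,1)$ entries. If $\Gamma$ is standard Gaussian of size $b\times q$, then with probability at least $1-2e^{-u^2/2}$,
$$\big|\,|\Gamma v|-\sqrt b\,|v|\,\big|\le(\sqrt q+u)|v|\quad\text{for all }v. \tag{3}$$
See [20, Corollary 5.35].

**Lemma 7.** *Let $G$ be standard Gaussian with at least $q$ columns. Let $v_1,\dots,v_q$ be query vectors, where $v_j$ is a function of $Gv_1,\dots,Gv_{j-1}$ and of randomness independent of $G$. Fix a set $S$ of rows. With probability at least $1-2e^{-u^2/2}$, every $v$ in the span of the queries satisfies*
$$\big|\,|(Gv)_S|-\sqrt{|S|}\,|v|\,\big|\le(\sqrt q+u)|v|.$$

**Lemma 8.** *Fix $T\subseteq[m]$ with $|T|\ge m/4$, a number $\alpha\in(0,1/2]$, and an integer $1\le L\le\alpha^2m/(16d)$. Put $\gamma_\pm=(1\pm\alpha)\sqrt{|T|/m}$. With probability at least $1-4me^{-\alpha^2m/32}$, the following hold.*

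*(a) For all $\xi_0,\dots,\xi_{L-1}\in\mathbb R^d$,*
$$m\sum_{k<L}\gamma_-^{2k+2}|\xi_k|^2\le\Big|\sum_{k<L}W_T^kU_T\xi_k\Big|^2\le m\sum_{k<L}\gamma_+^{2k+2}|\xi_k|^2.$$

*(b) If $\sqrt m\,\gamma_+^L\le1/2$, then*
$$\sum_{k\ge0}\|W_T^k\|\le2m^2,\qquad\sum_{k\ge L}\|W_T^k\|\le2m^2\gamma_+^L.$$

**Lemma 9.** *There is an absolute constant $p\in(0,1)$ with the following property. Let $\Omega$ be a random $ng\times ng$ matrix, with $ng\le m$, whose columns are divided into $n$ groups of size $g$. Suppose the restrictions of the rows to the groups are independent. Suppose each is a uniformly random permutation of a fixed vector in $[-1,1]^g$ with at most $pg$ nonzero entries. With probability at least $1-e^{-m}$, we have $|\Omega v|\le\frac12\sqrt m\,|v|$ for every $v$ that sums to zero on each group.*

## VII. Proof of Theorem 2

Let $g=\lfloor m/N\rfloor$. Form $d$ input groups and $n$ state groups of $g$ neurons each. Every weight not mentioned below is pruned. Let $\eta=e^{-cg}$.

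**The mask.** A neuron $b$ in input group $j$ keeps only the incoming weight $U_{bj}$. Its activity at time $t$ is
$$\phi(U_{bj})\phi(x_{t,j})+\phi(-U_{bj})\phi(-x_{t,j}).$$
We apply Lemma 6 in three ways, each time after multiplying by $\sqrt m$. The required sums are in its range because $\mu\sqrt{m/N}\le cg$.

1. For a neuron $a$ in state group $i$ and each input group $j$, keep weights $W_{ab}$ so that $\sum_bW_{ab}\phi(\pm U_{bj})$ is within $\eta$ of $\pm(U_*)_{ij}$. The two signs use disjoint sets of neurons.
2. For a neuron $a$ in state group $i$ and each state group $j$, draw an independent, uniformly random ordered list of $\lfloor pg\rfloor$ distinct neurons $b$ of group $j$. By a fixed rule applied to the list of values $W_{ab}$, keep a subset whose sum is within $\eta$ of $(W_*)_{ij}$. Use only weights of size at most $m^{-1/2}$, and keep nothing if no such subset exists.
3. For each output $i$ and state group $j$, keep weights $V_{ib}$ of size at most $m^{-1/2}$ whose sum is within $\eta$ of $(V_*)_{ij}$.

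There are at most $3mN$ subset sum problems, so all are solved except with probability $3mNe^{-cg}$.

Let $\tilde W$ be the pruned matrix on the state groups and $\tilde V$ the pruned readout. In step 2 the lists of values are independent of the lists of positions. Conditionally on the values, $\sqrt m\,\tilde W$ therefore satisfies the hypothesis of Lemma 9. Except with probability $e^{-m}$,
$$|\tilde Wv|\le\tfrac12|v|\quad\text{whenever }v\text{ sums to zero on each group.} \tag{4}$$
The total failure probability is at most $\delta$.

**The error.** On $\mathbb R^{ng}$ use the norm $|v|_g=|v|/\sqrt g$. Let $E:\mathbb R^n\to\mathbb R^{ng}$ copy each coordinate $g$ times. It is an isometry and commutes with $\phi$. Write the activity of the state groups at time $t+1$ as $E\hat z_t+v_t$, where $v_t$ sums to zero on each group. Then $\hat z_0=0$ and $v_0=0$. Steps 1 and 2 and (4) give
$$E\hat z_t+v_t=\phi\big(E(W_*\hat z_{t-1}+U_*x_t)+r_t\big),$$
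$$|r_t|_g\le\tfrac12|v_{t-1}|_g+N\eta\,(1+|\hat z_{t-1}|). \tag{5}$$
Since $\phi$ is 1-Lipschitz, the activity is within $|r_t|_g$ of $E\phi(W_*\hat z_{t-1}+U_*x_t)$. Projecting onto the range of $E$ and onto its orthogonal complement gives
$$|\hat z_t-\phi(W_*\hat z_{t-1}+U_*x_t)|\le|r_t|_g,\qquad |v_t|_g\le|r_t|_g. \tag{6}$$

Put $M=\kappa/(1-\rho)$. By stability and telescoping, a sequence that starts at zero and satisfies (1) up to an error $r$ per step stays within $Mr$ of the exact solution. In particular $|z_t|\le M$, because $z_t$ satisfies the recursion with zero input up to an error of 1 per step.

Let $r=6N\eta M$, which is at most 1. We show by induction that $|r_t|_g\le r$. If this holds before time $t$, then (6) gives $|v_{t-1}|_g\le r$ and $|\hat z_{t-1}|\le2M$. By (5), $|r_t|_g\le r/2+3N\eta M=r$.

Hence $|\hat z_t-z_t|\le Mr$ for all $t$. Since $|\tilde V|_F\le\sqrt d$, step 3 gives
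$$|\hat y_{t+1}-y_t|\le Mr+2N\eta M+\sqrt{dg}\,r\le14\sqrt m\,NM^2e^{-cg}\le\epsilon.\qquad\blacksquare$$

## VIII. Proof of Theorem 3

Fix a set $R$ of $\lfloor\rho m\rfloor$ neurons, which we call the *core*. For $m\ge C/\Delta$,
$$\gamma:=\sqrt{|R|/m}\in[1-0.6\Delta,\;1-0.5\Delta]. \tag{7}$$
Apply Lemma 8 to $R$ with $\alpha=\Delta/10$ and $L=\lfloor\alpha^2m/(16d)\rfloor$. Both $\gamma_+$ and $\rho/\gamma_-$ are at most $1-\Delta/4$. The hypothesis on $m$ gives $\sqrt m\,\gamma_+^L\le1/2$.

**A readout with small entries.** Let $\mathcal K$ be the span of the columns of $W_R^kU_R$ for $k<L$. These columns are independent with positive probability by Lemma 8(a). They are therefore independent almost surely, since dependence is a polynomial condition. The law of $\mathcal K$ is rotation invariant, so $\mathcal K$ is a uniformly random subspace of dimension $dL\le|R|/2$.

Kashin's theorem [21] states that a uniformly random subspace of $\mathbb R^b$ of dimension at most $b/2$ satisfies $|v|_1\ge c\sqrt b\,|v|$ for all its vectors, with probability at least $1-e^{-cb}$. Assume that $\mathcal K$ has this property.

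Given a system in $\mathcal H_\rho$ and an output $i$, define a linear functional on $\mathcal K$ by
$$\lambda_i\Big(\sum_{k<L}W_R^kU_R\xi_k\Big)=\sum_{k<L}(H_k\xi_k)_i.$$
By Cauchy–Schwarz and Lemma 8(a),
$$|\lambda_i(v)|\le\sum_{k<L}\rho^k|\xi_k|\le\frac{C|v|}{\sqrt{\Delta m}}\le\frac{C|v|_1}{m\sqrt\Delta}.$$
Extend each $\lambda_i$ to $\mathbb R^R$ by the Hahn–Banach theorem, keeping the last bound. We obtain a $d\times|R|$ matrix $X$ with
$$XW_R^kU_R=H_k\quad(k<L),\qquad |X_{ij}|\le\frac{C}{m\sqrt\Delta}. \tag{8}$$

**The mask.** The core keeps $W_R$ and $U_R$. From the other neurons form $d$ groups of size $g=\lfloor\Delta m/d\rfloor$. A neuron $a$ in group $i$ keeps only the outgoing weight $V_{ia}$.

For each $j\in R$, the numbers $mV_{ia}W_{aj}$ in group $i$ are i.i.d. products of two standard normal variables. Also $m|X_{ij}|\le cg$. By Lemma 6 we can keep weights $W_{aj}$ so that
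$$\hat X_{ij}:=\sum_{a:\ W_{aj}\text{ kept}}V_{ia}W_{aj}$$
is within $e^{-cg}$ of $X_{ij}$. We prune all other weights.

**The error.** The pruned network outputs $\hat y_{t+1}=\sum_{k<t}\hat XW_R^kU_Rx_{t-k}$. Lemma 8(a) gives $\|U_R\|\le\sqrt m$. By (8) and Lemma 8(b), the error is at most
$$\sum_{k\ge0}\|\hat XW_R^kU_R-H_k\|\le2m^{5/2}\big(\|\hat X-X\|+\|X\|\gamma_+^L\big)+\frac{\rho^L}{\Delta}\le m^Ce^{-c\Delta^3m/d}\le\epsilon.$$
The events that we used do not depend on the target. Together they fail with probability at most $m^Ce^{-c\Delta^3m/d}\le\delta$.

For delay zero, apply the construction to $H_1,H_2,\dots$. In addition, keep input weights $U_{aj}$ in group $i$ so that $\sum_aV_{ia}U_{aj}$ is within $e^{-cg}$ of $(H_0)_{ij}$. Lemma 6 applies to $\sqrt m\,V_{ia}U_{aj}$, because $\sqrt m\le cg$ when $m\ge Cd^2\Delta^{-2}$. $\blacksquare$

## IX. Proof of Theorem 4

Let $a_0>0$ be a sufficiently small absolute constant, and set
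$$L=\lfloor m^{a_0}\rfloor,\qquad D=dL,\qquad s=\lceil m^{2/3}\rceil,\qquad r=\lceil m^{1/6}\rceil.$$
We choose the constant in the theorem after $a_0$. We may then assume that $m$ is large and that
$$L\ge C'd\Delta^{-2}\log\frac{2}{\epsilon\delta} \tag{9}$$
for any prescribed constant $C'$. In this section $A\lesssim B$ means $A\le L^CB$, with $C$ independent of $a_0$.

Let the core $R$ and the number $\gamma$ be as in (7). From the neurons outside $R$, form $J\ge m^{1/7}$ disjoint *blocks* of $10sr$ neurons each. The subnetwork will be $T=R\cup S$, where $S$ consists of $s$ neurons from one block. Define
$$K(S)=\big[\,U_T,\ \gamma^{-1}W_TU_T,\ \dots,\ \gamma^{1-L}W_T^{L-1}U_T\,\big].$$
Thus $V_TK(S)\in\mathbb R^{d\times D}$ lists the first $L$ terms of the impulse response, rescaled. Let $K_R(S)$ and $P_S$ be the parts of $K(S)$ with rows in $R$ and in $S$.

For $i\notin R$, define the row that neuron $i$ would receive from the input and the core alone:
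$$q_i=\big[\,U_i,\ \gamma^{-1}W_{iR}U_R,\ \dots,\ \gamma^{1-L}W_{iR}W_R^{L-2}U_R\,\big].$$
Given $(W_R,U_R)$, these rows are i.i.d. centered Gaussian vectors. Let $\Sigma$ be their covariance, and let $Q_S$ be the matrix with rows $q_i$, $i\in S$.

The next lemma says that adding $S$ changes the core only slightly. It is proved in the Appendix.

**Lemma 10.** *With probability at least $1-e^{-2L}$,*
$$\tfrac12I\preceq\Sigma\preceq2I,\qquad \max_i|q_i|\lesssim1,\qquad |V_RK(\emptyset)|_F\lesssim1. \tag{10}$$
*Moreover, each fixed set $S$ of $s$ neurons outside $R$ is good with probability at least $1-e^{-2L}$, where good means:*

1. $\|Q_S^\top Q_S/s-\Sigma\|\lesssim s^{-1/2}$;
2. $|P_S-Q_S|_F\lesssim s/\sqrt m$;
3. $|V_R(K_R(S)-K(\emptyset))|_F\lesssim\sqrt{s/m}$;
4. $\sum_{k\ge L}\|W_T^k\|\le2m^2(1-\Delta/4)^L$.

Goodness depends only on $(W,U,V_R)$. By Markov's inequality, except with probability $(100J+1)e^{-2L}\le\delta/3$, (10) holds and at least 99% of the $s$-subsets of every block are good. Fix such a triple $(W,U,V_R)$. The columns $V_i$ for $i\notin R$ remain independent Gaussian vectors.

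**Claim.** *Fix $Z\in[-1,1]^{d\times D}$ and a block. With probability at least $1/4$ over the columns $V_i$ of that block, it contains a good set $S$ with $|V_TK(S)-Z|_F\le e^{-L}$.*

We prove the claim in four steps. The auxiliary randomness that we introduce serves only to bound the probability of this event.

**Step 1: Shifting the readout by rejection.** Put
$$Z_0=Z-V_RK(\emptyset),\qquad \beta_i=\frac{\sqrt m}{s}Z_0\Sigma^{-1}q_i^\top,\qquad\sigma^2=1-\frac1{2d}.$$
By (10), $|Z_0|_F\lesssim1$ and $|\beta_i|\lesssim m^{-1/6}$. In particular $d|\beta_i|^2\le1/2$. The density $\ell_i$ of $N(\beta_i,\sigma^2I)$ with respect to $N(0,I)$ has maximum $\sigma^{-d}e^{d|\beta_i|^2}\le3$.

Accept neuron $i$ with probability $\ell_i(\sqrt m\,V_i)/3$. Then the neurons are accepted independently, each with probability exactly $1/3$. Conditionally on the accepted set, its members satisfy
$$\sqrt m\,V_i=\beta_i+\sigma\zeta_i,$$
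where the $\zeta_i$ are independent standard Gaussian vectors.

**Step 2: Many nearly disjoint good sets.** A *transversal* of an $s\times r$ array takes one cell from each row. By the Chernoff bound, two independent random transversals share more than $2s/r$ cells with probability at most $e^{-s/(3r)}$. Hence there is a family of $\lfloor e^{s/(6r)}\rfloor$ transversals whose pairwise intersections have size at most $2s/r$. Fix such a family.

With probability at least $0.9$, the block has at least $sr$ accepted neurons. In that case, fill the array with distinct accepted neurons chosen uniformly at random. By symmetry, each transversal is a uniformly random $s$-subset of the block. By Markov's inequality, at least half of the family is good with probability at least $0.98$. Condition on such an accepted set and array, and call the good members $\mathcal S$.

**Step 3: One set.** Let $S\in\mathcal S$, and let $\Xi_S$ have columns $\zeta_i$, $i\in S$. We have the exact identity
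$$V_TK(S)-Z=V_R\big(K_R(S)-K(\emptyset)\big)+Z_0\Sigma^{-1}\Big(\frac{Q_S^\top P_S}{s}-\Sigma\Big)+\frac{\sigma}{\sqrt m}\,\Xi_SP_S.$$
Under our conditioning, the first two terms are fixed. By goodness their Frobenius norms are $\lesssim\sqrt{s/m}$, where we use $s^{-1/2}\le\sqrt{s/m}$.

Goodness also places the singular values of $P_S$ in $[\sqrt s/2,2\sqrt s]$. Take the polar decomposition $P_S=O_SN_S$, where $O_S$ has orthonormal columns. Then $Y_S=\Xi_SO_S$ is a standard Gaussian $d\times D$ matrix, and
$$V_TK(S)-Z=\frac{\sigma}{\sqrt m}(Y_S-A_S)N_S$$
for a fixed matrix $A_S$ with $|A_S|_F\lesssim1$.

Let $\mathcal E_S$ be the event $|Y_S-A_S|_F\le e^{-L}$. It implies the inequality in the claim. Multiplying the volume of this ball by the minimum of the Gaussian density on it gives
$$\Pr(\mathcal E_S)\ge\exp(-L^C). \tag{11}$$

**Step 4: Two sets.** Let $S\ne S'$ belong to $\mathcal S$. By (10) and goodness, the rows of $O_S$ indexed by $S\cap S'$ have Frobenius norm
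$$\lesssim\sqrt{|S\cap S'|/s}+\sqrt{s/m}\lesssim m^{-1/12}.$$
The same holds for $O_{S'}$. The cross-covariance of $Y_S$ and $Y_{S'}$ therefore has operator norm $\theta\lesssim m^{-1/6}$, and their joint covariance has eigenvalues in $[1-\theta,1+\theta]$.

At a point $w\in\mathbb R^{2dD}$, their joint density is at most
$$(1-\theta)^{-dD}e^{\theta|w|^2/2}$$
times the product of the two marginal densities. On $\mathcal E_S\cap\mathcal E_{S'}$ we have $|w|\lesssim1$, so this factor is at most 2. Hence
$$\Pr(\mathcal E_S\cap\mathcal E_{S'})\le2\Pr(\mathcal E_S)\Pr(\mathcal E_{S'}).$$

Let $F$ count the events $\mathcal E_S$ that occur. Since $|\mathcal S|\ge e^{c\sqrt m}$, (11) gives $\mathbb EF\ge1$. Therefore $\mathbb EF^2\le\mathbb EF+2(\mathbb EF)^2\le3(\mathbb EF)^2$, and $\Pr(F>0)\ge1/3$. The claim follows because $0.9\cdot0.98/3>1/4$.

**All targets.** Different blocks use independent columns of $V$. For a fixed $Z$, all blocks fail with probability at most $(3/4)^J$. The cube $[-1,1]^{d\times D}$ has an $e^{-L}$-net of size $\exp(L^C)$ in the Frobenius norm. Since $J\ge m^{1/7}$, every point of the net is matched by some good set, except with probability $\delta/3$. By (3), we also have $\|U\|\le2\sqrt m$ and $\|V\|\le2$, except with probability $\delta/3$.

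Given a system in $\mathcal H_\rho$, the matrix $[H_0,\gamma^{-1}H_1,\dots,\gamma^{1-L}H_{L-1}]$ lies in the cube because $\gamma\ge\rho$. Choose a good set that matches the nearest point of the net. Then
$$\sum_{k\ge0}\|V_TW_T^kU_T-H_k\|\le2Le^{-L}+8m^{5/2}e^{-\Delta L/4}+\frac{\rho^L}{\Delta}.$$
By (9), $\Delta L\ge\max\{\sqrt L,\ C'\log(2/\epsilon)\}$, so the right side is at most $\epsilon$. $\blacksquare$

## X. Proof of Theorem 5

**(a)** Let $W_*=0$. Let $V_*$ be an orthogonal matrix with entries at most $\sqrt{2/n}$ in absolute value, such as the discrete cosine transform. Let row $i$ of $U_*$ be $(\beta_i,1)/n$, with $\beta_i\in[-1,1]^{n-1}$. These targets are stable and satisfy the weight bound with $\mu=2$. For arbitrary fixed $W,U,V$, we bound the fraction of them, by volume, that can be approximated.

Use the inputs $x_1=x$ and $x_2=0$. If the pruned weights $\tilde W,\tilde U,\tilde V$ succeed with delay one, then
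$$F(x)=V_*^\top\tilde V\phi(\tilde W\phi(\tilde Ux))$$
is within $\epsilon$ of $\phi(U_*x)$ on the unit ball.

Choose a prime $q\in[mn,2mn]$. For $1\le j\le m(n-1)$, reduce $(1,j,\dots,j^{n-2})$ modulo $q$ and divide by $4qn$, obtaining a vector $u_j$ with $|u_j|_1\le1/4$. Vandermonde determinants are nonzero modulo $q$. Hence any $n-1$ of the $u_j$ have determinant at least $(4qn)^{-(n-1)}$ in absolute value.

On the line $w\mapsto(u_j,w)$, coordinate $i$ of $\phi(U_*x)$ has a breakpoint at $w=-\beta_i\cdot u_j$. Its second difference there with step $5n\epsilon$ is $5\epsilon$. A function within $\epsilon$ of an affine function has second differences at most $4\epsilon$. So some coordinate of $\phi(\tilde W\phi(\tilde Ux))$ has a breakpoint on this line within $5n\epsilon$ of $-\beta_i\cdot u_j$. For each $i$, the pigeonhole principle gives one neuron that does this on $n-1$ of the lines.

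Fix $\tilde U$. There are $m2^m$ choices of this neuron and of its row of $\tilde W$. There are at most $(em)^{n-1}$ choices of lines, and the neuron has at most $2m+1$ breakpoints on each line. Once these choices are made, $\beta_i$ lies in a set of volume at most $(10n\epsilon\cdot4qn)^{n-1}$. The fraction of possible $\beta_i$ is thus at most $m2^m(Cm^3n^3\epsilon)^{n-1}$.

There are $2^{mn}$ choices of $\tilde U$, so the fraction of approximable targets is at most
$$\big[\,8^m(Cm^3n^3\epsilon)^{n-1}\big]^n.$$
Under the hypotheses, $Cm^3n^3\epsilon\le\sqrt\epsilon$ and $8^m\le\epsilon^{-n/8}$. The fraction is then at most $\epsilon^{n^2/8}\le\epsilon^{1/4}$. Averaging over $W,U,V$ gives the required target.

With delay zero the breakpoints come from $\phi(\tilde Ux)$, and there are only $m2^n$ choices of a neuron and its mask. The fraction of possible $\beta_1$ is at most $(Cm^4n^3\epsilon)^{n-1}$. This is at most $\epsilon^{1/4}$ when $m\le\epsilon^{-1/8}$.

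**(b)** Let $k_0=\lfloor\log(1/\epsilon)/(4\Delta)\rfloor$. Then $\rho^{k_0}\ge\sqrt\epsilon>\epsilon\sqrt{k_0+1}$. Take $H_{k_0}=\rho^{k_0}I$ and all other $H_k=0$. The block Hankel matrix $[H_{i+j}]_{0\le i,j\le k_0}$ has all its singular values equal to $\rho^{k_0}$.

The corresponding matrix $[VW^{i+j+\tau}U]$ of an approximating network has rank at most $m$. Feed in the blocks of a unit vector, followed by zeros. This shows that the two matrices differ by at most $\epsilon\sqrt{k_0+1}$ in operator norm. The second matrix is therefore invertible, and $m\ge d(k_0+1)$.

**(c)** For each $k\le k_0$, a volume argument gives at least $(3\sqrt\epsilon)^{-d^2}$ matrices of norm at most $\rho^k$ that are $3\epsilon$-separated in operator norm. Choose $H_0,\dots,H_{k_0}$ from these sets in all possible ways, and set the later terms to zero. No network approximates two of the resulting systems. Hence $2^m\ge(3\sqrt\epsilon)^{-d^2(k_0+1)}$, which gives the bound. $\blacksquare$

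## XI. Conclusion

We proved the strong lottery ticket hypothesis for stable ReLU and linear RNNs, at the usual initialization scale and on an unbounded horizon. For fixed stability parameters and weight scale, the widths for weight pruning are optimal in the dimension and the accuracy. In the linear case, removing neurons already gives polylogarithmic width.

Several quantitative questions remain. We do not know whether the term $N\mu^2$ in Theorem 2 is necessary, or whether the same width serves all ReLU targets simultaneously. The power of $\Delta$ in Theorem 3 and the exponent in Theorem 4 do not match the lower bounds. Our results establish existence, and the proof of Theorem 4 does not give an efficient way to find the neurons.

## Appendix

### Proof of Lemma 6

We use Lueker's theorem [22] in the form given in [5]. For $k\ge C\log(2/\eta)$ independent uniform variables on $[-1,1]$, with probability at least $1-\eta$, every number in $[-1/2,1/2]$ is within $\eta$ of a subset sum.

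Each of our three laws dominates a constant multiple of the uniform law on $[-1,1]$. We may therefore sample it as a mixture with a uniform component. Except with probability $e^{-cg}$, a constant fraction of the samples come from that component. Split these samples into two halves.

Except with probability $e^{-cg}$, the positive terms of the first half sum to at least $cg$, and its negative terms sum to at most $-cg$. Given $w\in[-cg,cg]$, add terms with the sign of $w$ one at a time. The steps have length at most 1, so some partial sum is within $1/2$ of $w$. Apply Lueker's theorem to the second half to approximate the remainder. $\blacksquare$

### Proof of Lemma 7

Apply Gram–Schmidt to the queries, obtaining orthonormal vectors $f_1,\dots,f_q$. If a query lies in the span of the earlier vectors, choose a new orthogonal unit vector by a fixed rule. Then $f_j$ is determined by $Gf_1,\dots,Gf_{j-1}$ and the independent randomness.

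By induction and rotation invariance, conditionally on this information, the restriction of $G$ to the orthogonal complement of $f_1,\dots,f_{j-1}$ is standard Gaussian. Hence $[Gf_1,\dots,Gf_q]$ is standard Gaussian. Apply (3) to its rows in $S$. $\blacksquare$

### Proof of Lemma 8

Take $u=\alpha\sqrt{|T|}/2$, so that $\sqrt{dL}+u\le\alpha\sqrt{|T|}$ and $u^2/2\ge\alpha^2m/32$.

(a) Apply Lemma 7 to $G=[\sqrt m\,W_T,\ U_T]$. Query $(0,e_j)$ for $j\le d$, and then $(W_T^kU_Te_j,0)$ for $k=0,\dots,L-2$. These are $dL$ queries. For every $\xi\in\mathbb R^d$ and every $v$ in the span of the queried Krylov vectors, we obtain
$$\gamma_-^2(|v|^2+m|\xi|^2)\le|W_Tv+U_T\xi|^2\le\gamma_+^2(|v|^2+m|\xi|^2).$$
Iterate this along the recursion $v_L=0$, $v_k=W_Tv_{k+1}+U_T\xi_k$. It ends at $v_0=\sum_{k<L}W_T^kU_T\xi_k$, which proves (a).

(b) For each $i\in T$, apply Lemma 7 to $\sqrt m\,W_T$ with queries $e_i,W_Te_i,\dots,W_T^{L-1}e_i$. This gives $|W_T^ke_i|\le\gamma_+^k$, and hence $\|W_T^k\|\le\sqrt m\,\gamma_+^k$, for $k\le L$. For $k=jL+l$ with $0\le l<L$, it follows that
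$$\|W_T^k\|\le\sqrt m\,(\sqrt m\,\gamma_+^L)^j.$$
Summing over $l$ and $j$ proves (b). We used Lemma 7 at most $m+1$ times, which gives the stated probability. $\blacksquare$

### Proof of Lemma 9

The coordinates of a uniformly permuted vector are negatively associated, and so is a union of independent negatively associated families [23]. For such variables, the expectation of a product of nonnegative functions of distinct variables is at most the product of the expectations, provided the functions are all increasing or all decreasing.

Each entry of $\Omega$ satisfies $\mathbb E\exp(\Omega_{ab}^2\log(1/p))\le2$. After centering, it is therefore sub-Gaussian with variance proxy $C/\log(1/p)$.

Fix unit vectors $u,v$, where $v$ sums to zero on each group. The mean of each row of $\Omega$ is constant on groups, so
$$u^\top\Omega v=\sum_{a,b}u_av_b(\Omega_{ab}-\mathbb E\Omega_{ab}).$$
Split this sum according to the sign of $u_av_b$. Cauchy–Schwarz and negative association give
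$$\mathbb E\exp(\lambda u^\top\Omega v)\le\exp\big(C\lambda^2/\log(1/p)\big).$$
Thus $\Pr(u^\top\Omega v>\sqrt m/4)\le\exp(-cm\log(1/p))$.

The two unit spheres have $1/4$-nets of size at most $9^m$ each. The operator norm is at most twice the maximum over these nets. A union bound proves the lemma when $p$ is small enough. $\blacksquare$

### Proof of Lemma 10

Each event below fails with probability at most $Cme^{-cL^2}$, so the total is at most $e^{-2L}$.

Apply Lemma 8(a) to $R$ with $\alpha=1/(10L)$. The eigenvalues of $K(\emptyset)^\top K(\emptyset)/(m\gamma^2)$ then lie in $[(1-\alpha)^{2L},(1+\alpha)^{2L}]\subset[1/2,2]$. The matrix $\Sigma$ is block diagonal. One block is $I_d$, and the other is a principal submatrix of this Gram matrix. This proves the first part of (10). The other two parts follow from Gaussian tail bounds, since $V_R$ is independent of $K(\emptyset)$.

Now fix $S$. Property 1 follows from (3) applied to $Q_S\Sigma^{-1/2}$ with $u=L$. Property 4 is Lemma 8(b) for $T$ with the same $\alpha$, because $(1+\alpha)\sqrt{\gamma^2+s/m}\le1-\Delta/4$.

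For properties 2 and 3, extend the columns of $K(\emptyset)$ by zero to $\mathbb R^T$. For a fixed input coordinate, let $a_k$ and $b_k$ be the columns of $K(\emptyset)$ and $K(S)$ at lag $k$. They satisfy
$$a_{k+1}=\gamma^{-1}(W_Ta_k)_R,\qquad b_{k+1}=\gamma^{-1}W_Tb_k,$$
where restrictions are again extended by zero. All $2D$ columns are therefore valid queries in Lemma 7 for $\sqrt m\,W_T$. With $u=L$, every $v$ in their span satisfies
$$|W_Tv|\le\gamma(1+1/L)|v|,\qquad |(W_Tv)_S|\le2\sqrt{s/m}\,|v|.$$

By (3), $|a_0|\le2\sqrt m$ and $|b_0-a_0|\le2\sqrt s$. Hence $|a_k|\le C\sqrt m$ for $k<L$. The identity
$$b_{k+1}-a_{k+1}=\gamma^{-1}W_T(b_k-a_k)+\gamma^{-1}(W_Ta_k)_S$$
then gives $|b_k-a_k|\le CL\sqrt s$.

The column of $P_S-Q_S$ is zero at lag 0 and equals $\gamma^{-1}(W_T(b_k-a_k))_S$ at lag $k+1$. Its norm is at most $CLs/\sqrt m$, which proves property 2. Finally, $|K_R(S)-K(\emptyset)|_F\lesssim\sqrt s$, and $V_R$ is independent of this matrix with $N(0,1/m)$ entries. A Gaussian tail bound proves property 3. $\blacksquare$
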